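# A Short Convergence Proof for a Hybrid Projection Algorithm for Generalized Equilibrium Problems and Strict Pseudocontractions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short elementary proof of the strong convergence theorem of Kim, Cho, and Qin, which concerns two monotone generalized equilibrium problems and a strict pseudocontraction with a common solution in a Hilbert space. Three updates in their algorithm are instances of a single step, and one lemma about that step controls them all. We keep their parameter restrictions, with one correction: the averaging weights $\gamma_n$ are assumed not to tend to zero. Their statement as printed permits $\gamma_n\to0$, and an example shows that its conclusion can then fail.

## 1. Introduction and Preliminaries

Throughout, $C$ is a nonempty closed convex subset of a real Hilbert space $H$, and arrows denote convergence in norm. When a set $D\subset H$ has a unique point nearest to $x$, we call that point $P_Dx$. It exists if $D$ is nonempty, closed, and convex, and in that case
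$$\|P_Dx-q\|^2\le\|x-q\|^2-\|x-P_Dx\|^2,\quad \forall q\in D. \tag{1.1}$$

Following Browder and Petryshyn [1], we call $S:C\to C$ a *$k$-strict pseudocontraction*, where $0\le k<1$, if
$$\|Sx-Sy\|^2\le\|x-y\|^2+k\|(I-S)x-(I-S)y\|^2,\quad\forall x,y\in C. \tag{1.2}$$
Its set of fixed points is written $F(S)$. A mapping $A:C\to H$ is *$\alpha$-inverse-strongly monotone*, where $\alpha>0$, if
$$\langle Ax-Ay,x-y\rangle\ge\alpha\|Ax-Ay\|^2,\quad\forall x,y\in C. \tag{1.3}$$
By the Cauchy–Schwarz inequality, such a mapping is $1/\alpha$-Lipschitz.

Given $F:C\times C\to\mathbb R$, the *generalized equilibrium problem* asks for a point of
$$\mathrm{EP}(F,A)=\{x\in C: F(x,y)+\langle Ax,y-x\rangle\ge0,\ \forall y\in C\}. \tag{1.4}$$
The case $A=0$ is the equilibrium problem of [2], and the case $F=0$ is a variational inequality. The usual hypotheses on $F$ are that, for all $x,y,z\in C$,

- (A1) $F(x,x)=0$;
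- (A2) $F(x,y)+F(y,x)\le0$;
- (A3) $\limsup_{t\downarrow0}F(tz+(1-t)x,y)\le F(x,y)$;
- (A4) $F(x,\cdot)$ is convex and weakly lower semicontinuous.

Tada and Takahashi [3] used a hybrid projection method to solve an equilibrium problem together with a fixed point problem for a nonexpansive mapping. In 2010, Kim, Cho, and Qin [4] extended their result by means of the shrinking projection method of Takahashi, Takeuchi, and Kubota [5]. Their algorithm starts from $x_1\in C$ and $C_1=C$, and for $n\ge1$ determines $u_n,v_n\in C$ and the remaining terms by
$$
\begin{gathered}
F_1(u_n,u)+\langle Ax_n,u-u_n\rangle+\frac1{r_n}\langle u-u_n,u_n-x_n\rangle\ge0,\quad\forall u\in C,\\
F_2(v_n,v)+\langle Bx_n,v-v_n\rangle+\frac1{s_n}\langle v-v_n,v_n-x_n\rangle\ge0,\quad\forall v\in C,\\
z_n=\gamma_nu_n+(1-\gamma_n)v_n,\qquad w_n=\beta_nz_n+(1-\beta_n)Sz_n,\\
y_n=\alpha_nx_n+(1-\alpha_n)w_n,\\
C_{n+1}=\{q\in C_n:\|y_n-q\|\le\|x_n-q\|\},\qquad x_{n+1}=P_{C_{n+1}}x_1.
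\end{gathered}\tag{Υ}
$$
Under (A1)–(A4), the first two lines can always be solved: for $r>0$ and $\xi\in H$ there is $u\in C$ with $F(u,y)+r^{-1}\langle y-u,u-\xi\rangle\ge0$ for all $y\in C$ [2, 6]. This classical fact says only that the algorithm can be run. Our convergence proof applies to any sequences satisfying (Υ) and does not use it.

The main theorem of [4] reads as follows.

**Theorem KCQ** ([4, Theorem 2.1], as printed). *Suppose that $F_1,F_2$ satisfy (A1)–(A4), that $A,B$ are respectively $\alpha$- and $\beta$-inverse-strongly monotone, that $S$ is a $k$-strict pseudocontraction, and that $\mathcal F:=\mathrm{EP}(F_1,A)\cap\mathrm{EP}(F_2,B)\cap F(S)\ne\emptyset$. If $\alpha_n,\beta_n,\gamma_n\in(0,1)$ and*
$$
\begin{gathered}
\alpha_n\le a<1,\qquad k\le\beta_n<b<1,\qquad 0\le c\le\gamma_n\le d<1,\\
0<e\le r_n\le f<2\alpha,\qquad 0<e'\le s_n\le f'<2\beta,
\end{gathered}
$$
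*then the sequence in (Υ) satisfies $x_n\to P_{\mathcal F}x_1$.*

The inequality $0\le c$ has to be corrected. The proof in [4] needs $c>0$ to pass from its (2.26) to its (2.27), and with $c=0$ the statement is false (Example 2.3). We prove the theorem under the condition $\limsup_n\gamma_n>0$, which covers every $c>0$.

The proof in [4] takes 55 numbered displays. It imports three lemmas, on equilibrium resolvents, demiclosedness, and averaging of strict pseudocontractions, and it ends with a weak compactness argument. For shrinking projections, it is known that this last argument can be avoided. One can first obtain a strong limit, either by Mosco convergence, as Kimura and Takahashi [7] do, or by a Cauchy sequence argument, as in Bauschke, Chen, and Wang [8, Lemma 1.2]. We borrow the Cauchy argument.

The main work is then to show that the limit solves all three problems. The closest treatment we know is that of Hieu [9], who combines the Cauchy argument with a related parallel algorithm. Like [4], it relies on the resolvent lemma, proves $Ax_n\to Ap$ for a solution $p$ before it can prove $x_n-u_n\to0$, and needs separate estimates for $S$.

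Our proof has none of these stages. We regard $u_n$, $v_n$, and $w_n$ as three instances of one step, and argue directly from the inequality that defines it. For $r>0$ and $x,u\in C$, call $u$ an *$r$-step from $x$ for $(F,A)$* if
$$F(u,y)+\Big\langle Ax+\frac{u-x}{r},\,y-u\Big\rangle\ge0,\quad\forall y\in C. \tag{1.5}$$

The ingredients of the two lemmas below are known. Estimate (1.7) is the three-point inequality used for forward–backward methods; see [10, Section 5] and [11, Lemma B.1]. The convexity argument in Lemma 1.1(ii) is Minty's device, in the form used in [2, 4]. The inverse strong monotonicity of $I-S$ goes back to [1]. What we contribute is their arrangement, in which a single estimate gives both the inclusion $\mathcal F\subset C_n$ and the convergence of the equilibrium steps.

**Lemma 1.1.** *Let $F$ satisfy (A1)–(A4), and let $A:C\to H$ be $\alpha$-inverse-strongly monotone.*

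(i) *If $u$ is an $r$-step from $x$ for $(F,A)$ and $p\in\mathrm{EP}(F,A)$, then*
$$\|u-p\|^2\le\|x-p\|^2-\Big(1-\frac r{2\alpha}\Big)\|x-u\|^2. \tag{1.6}$$

(ii) *If $u_n$ is an $r_n$-step from $x_n$ for $(F,A)$, with $\inf_nr_n>0$, $x_n\to\bar x$, and $u_n\to\bar x$, then $\bar x\in\mathrm{EP}(F,A)$.*

*Proof.* (i) Put $h=Ax-Ap$. Add (1.5) with $y=p$ to the inequality $F(p,u)+\langle Ap,u-p\rangle\ge0$. Using (A2), then (1.3), and then completing the square, we get
$$\frac1r\langle x-u,u-p\rangle\ge\langle h,u-p\rangle\ge\alpha\|h\|^2-\langle h,x-u\rangle\ge-\frac{\|x-u\|^2}{4\alpha}. \tag{1.7}$$
Inserting this into $\|x-p\|^2=\|x-u\|^2+2\langle x-u,u-p\rangle+\|u-p\|^2$ gives (1.6).

(ii) The vectors $g_n=Ax_n+(u_n-x_n)/r_n$ converge to $A\bar x$. For $y\in C$, (1.5) and (A2) give $F(y,u_n)\le\langle g_n,y-u_n\rangle$. By lower semicontinuity,
$$F(y,\bar x)\le\langle A\bar x,y-\bar x\rangle,\quad\forall y\in C.$$
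Fix $y\in C$ and apply this at $y_t=ty+(1-t)\bar x$, where $0<t<1$. By (A1) and convexity,
$$0=F(y_t,y_t)\le tF(y_t,y)+(1-t)F(y_t,\bar x)\le tF(y_t,y)+t(1-t)\langle A\bar x,y-\bar x\rangle.$$
Divide by $t$ and let $t\downarrow0$. Then (A3) yields $F(\bar x,y)+\langle A\bar x,y-\bar x\rangle\ge0$. □

**Lemma 1.2.** *Let $S:C\to C$ be a $k$-strict pseudocontraction. Then $I-S$ is $(1-k)/2$-inverse-strongly monotone and $\mathrm{EP}(0,I-S)=F(S)$. For $z\in C$ and $0<\lambda\le1$, the point $w=(1-\lambda)z+\lambda Sz$ is a $\lambda$-step from $z$ for $(0,I-S)$.*

*Proof.* Put $T=I-S$. Expanding $\|Sx-Sy\|^2=\|(x-y)-(Tx-Ty)\|^2$ in (1.2) gives the first assertion. Clearly $F(S)\subset\mathrm{EP}(0,T)$, and the choice $y=Sx$ in (1.4) gives the reverse inclusion. Finally, $w\in C$ and $Tz+(w-z)/\lambda=0$, so (1.5) holds. □

## 2. Main Results

**Theorem 2.1.** *Let $C$ be a nonempty closed convex subset of a real Hilbert space $H$. Suppose that $F_1,F_2:C\times C\to\mathbb R$ satisfy (A1)–(A4), that $A,B:C\to H$ are respectively $\alpha$- and $\beta$-inverse-strongly monotone, and that $S:C\to C$ is a $k$-strict pseudocontraction. Suppose also that*
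$$\mathcal F:=\mathrm{EP}(F_1,A)\cap\mathrm{EP}(F_2,B)\cap F(S)\ne\emptyset,$$
*and that the parameters satisfy*

(a) $0\le\alpha_n\le a<1$;

(b) $k\le\beta_n\le b<1$;

(c) $0\le\gamma_n\le d<1$ *and* $\limsup_n\gamma_n>0$;

(d) $0<e\le r_n\le f<2\alpha$ *and* $0<e'\le s_n\le f'<2\beta$.

*Then the sequence $\{x_n\}$ generated by (Υ) converges strongly to $P_{\mathcal F}x_1$.*

*Proof.* By (Υ) and Lemma 1.2, each iteration contains three steps:

- $u_n$ is an $r_n$-step from $x_n$ for $(F_1,A)$;
- $v_n$ is an $s_n$-step from $x_n$ for $(F_2,B)$;
- $w_n$ is a $(1-\beta_n)$-step from $z_n$ for $(0,I-S)$, where $0<1-b\le1-\beta_n\le1-k$.

Let $p\in\mathcal F$ and $\theta=\min\{1-f/(2\alpha),\,1-f'/(2\beta)\}>0$. Lemma 1.1(i) for these three steps, together with the convexity of $\|\cdot\|^2$, gives
$$\|w_n-p\|^2\le\|z_n-p\|^2\le\|x_n-p\|^2-\theta\delta_n, \tag{2.1}$$
where $\delta_n=\gamma_n\|x_n-u_n\|^2+(1-\gamma_n)\|x_n-v_n\|^2$.

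Since $y_n$ is a convex combination of $x_n$ and $w_n$, it follows that $\|y_n-p\|\le\|x_n-p\|$. The condition that cuts $C_{n+1}$ out of $C_n$ is the affine inequality $2\langle q,x_n-y_n\rangle\le\|x_n\|^2-\|y_n\|^2$. By induction, every $C_n$ is therefore closed and convex and contains $\mathcal F$. Thus $x_n=P_{C_n}x_1$ is well defined, and (1.1) reads
$$\|x_n-q\|^2\le\|x_1-q\|^2-\|x_1-x_n\|^2,\quad\forall q\in C_n. \tag{2.2}$$

Taking $q=p$ shows that $\|x_1-x_n\|$ is bounded. Taking $q=x_m$ with $m\ge n$ shows that it is nondecreasing, hence convergent, and then that $\{x_n\}$ is a Cauchy sequence. Its limit $\bar x$ lies in every $C_n$, because these sets are closed and nested. Hence $\|y_n-\bar x\|\le\|x_n-\bar x\|\to0$, and by (a),
$$w_n=x_n+\frac{y_n-x_n}{1-\alpha_n}\longrightarrow\bar x.$$

As $x_n$ and $w_n$ have the same limit, (2.1) forces $\delta_n\to0$. By (c), there is a subsequence of indices along which both $\gamma_n$ and $1-\gamma_n$ are bounded away from zero. Along it, $u_n$ and $v_n$ converge to $\bar x$, and hence so does $z_n$. Lemma 1.1(ii), applied to each of the three steps along this subsequence, gives $\bar x\in\mathcal F$.

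Finally, letting $n\to\infty$ in (2.2) gives
$$\|x_1-\bar x\|^2+\|\bar x-p\|^2\le\|x_1-p\|^2,\quad\forall p\in\mathcal F.$$
So $\bar x$ is the unique point of $\mathcal F$ nearest to $x_1$. □

The other results of [4, Section 2], with the same correction to the condition on $\gamma_n$, are special cases.

**Corollary 2.2.** *Keep the hypotheses of Theorem 2.1, including (c), except as indicated below. Then $x_n\to P_{\mathcal F}x_1$ in each of the following cases.*

(i) *$S$ is nonexpansive and $y_n=\alpha_nx_n+(1-\alpha_n)Sz_n$.*

(ii) *$F_1=F_2=0$, $u_n=P_C(x_n-r_nAx_n)$, and $v_n=P_C(x_n-s_nBx_n)$.*

(iii) *$A=B=0$, and the upper bounds $f,f'$ in (d) are arbitrary finite numbers.*

(iv) *$A=I-T_A$ and $B=I-T_B$, where $T_A,T_B:C\to C$ are $k_A$- and $k_B$-strict pseudocontractions, and the upper bounds in (d) satisfy $f<1-k_A$ and $f'<1-k_B$.*

*Proof.* For (i), take $k=\beta_n=0$. For (ii), note that (1.5) with $F=0$ is the variational characterization of $u=P_C(x-rAx)$. For (iii), the zero mapping satisfies (1.3) for every $\alpha>0$. For (iv), use Lemma 1.2. □

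The next example shows that the condition $\limsup_n\gamma_n>0$ cannot simply be omitted.

**Example 2.3.** Take $H=C=\mathbb R$, $F_1=F_2=0$, $A=S=I$, and $B=0$, with $\alpha=\beta=1$ and $k=0$. Then $\mathcal F=\{0\}$. Choose
$$x_1=1,\qquad r_n=s_n=1,\qquad\alpha_n=\beta_n=\tfrac12,\qquad\gamma_n=2^{-n}.$$
All the printed hypotheses of Theorem KCQ hold, with $c=0$. Here $u_n=0$, $v_n=x_n$, and $y_n=(1-\gamma_n/2)x_n$. By induction, $0<x_n\le1$ and
$$x_{n+1}=\frac{x_n+y_n}{2}=\Big(1-\frac{\gamma_n}4\Big)x_n,\qquad C_{n+1}=(-\infty,x_{n+1}].$$
Hence $x_n\ge1-\frac14\sum_{j\ge1}\gamma_j=\frac34$ for all $n$, and $\{x_n\}$ does not converge to $P_{\mathcal F}x_1=0$.

**Remark 2.4.** Part of the conclusion survives when $\gamma_n\to0$ and the other hypotheses of Theorem 2.1 hold. The proof still gives $x_n\to\bar x$, $w_n\to\bar x$, and $\delta_n\to0$. Since $\|x_n-z_n\|^2\le\delta_n$ and $(1-d)\|x_n-v_n\|^2\le\delta_n$, Lemma 1.1(ii) yields $\bar x\in\mathrm{EP}(F_2,B)\cap F(S)$. Only membership in $\mathrm{EP}(F_1,A)$ can fail, and whenever it holds, the last paragraph of the proof gives $\bar x=P_{\mathcal F}x_1$.
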